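\documentclass{amsart}

\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Hb}{\mathbb{H}}
\newcommand{\Sb}{\mathbb{S}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\QQ}{\mathcal{Q}}
\newcommand{\WW}{\mathcal{W}}
\newcommand{\sG}{\mathsf{G}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\mb}{\mathbf}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title[Bounded Random Features on Curved Spaces]{Bounded Random Features on Hyperbolic and Noncompact Symmetric Spaces}
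\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Random Fourier features are bounded by $\sqrt2$, whatever the normalized shift-invariant kernel, the dimension and the location of the data. Their standard analogues on hyperbolic space are unbounded, and the number that is needed grows exponentially with the radius of the data. We show that this loss can be avoided. Every continuous, normalized, isotropic positive-definite kernel on real hyperbolic space is exactly the covariance of an explicit random function that is bounded everywhere by an absolute constant. The constant depends neither on the kernel nor on the dimension. Hence $O(\epsilon^{-2}\log n)$ features, drawn without looking at the data, approximate the kernel matrix of any $n$ points to accuracy $\epsilon$. We also prove that bounded features exist on every symmetric space of noncompact type, and on positive-definite matrices, for invariant kernels that are tempered and H\"older continuous. This covers the heat and Mat\'ern kernels. The second result is an existence theorem, and its bound depends on the space and on the kernel.
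\end{abstract}

\maketitle

\section{Introduction}

A kernel method can be run in time linear in the number of data points once the kernel is written as an average of products,
\begin{equation}\label{eq:ker}
k(x,x')=\int_Y f(x,y)f(x',y)\,d\mu_Y(y),
\end{equation}
where $\mu_Y$ is a probability measure. One samples $D$ landmarks $y$ and works with a matrix of rank $D$. Wang and Lerman~\cite{WL} built a framework for fast spectral clustering on the kernels of this form with bounded $f$. We say that $k$ has \emph{$B$-bounded features} if~\eqref{eq:ker} holds with a real $f$ such that $|f(x,y)|\le B$ for all $x$ and $y$. This bound is what makes the approximation error depend on $D$ alone.

How large is this class? On $\R^d$ it contains all continuous shift-invariant kernels, by Bochner's theorem. The convergence theory in~\cite{WL} also applies to manifolds, but it treats compact subsets and takes the representation~\eqref{eq:ker} as given. On unbounded curved spaces, finding the representation is the main difficulty. Hyperbolic space, which is used to embed hierarchical data~\cite{NK}, has a Bochner theorem, but its plane waves grow exponentially. We construct bounded features that replace them.

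\subsection{Related Works}

Rahimi and Recht~\cite{RR} introduced random Fourier features, and boundedness has since been a standard hypothesis in the theory of random features; see, e.g., \cite{RuRo}. It is a real restriction. It follows from~\cite{AMMN} that some kernels with unit diagonal on $n$ points require $B^2$ of order $\log n$. Daniely et al.~\cite[Theorem~6]{DFGS} showed that the linear kernel on the unit sphere of $\R^d$ requires $B\ge\sqrt{d/2}$. Thus no dimension-free bound holds in positive curvature.

The closest works are those of Yu and De Sa~\cite{YD} on hyperbolic space and of Azangulov et al.~\cite{ASTB} on noncompact symmetric spaces. Both obtain features by sampling the integral formula for spherical functions over the boundary. In dimension $d$, such features need $D\ge e^{(d-1-o(1))R}$ to cover a hyperbolic ball of radius $R$ (Lemma~\ref{lm:plane}).

Several of our tools are classical. The expansion in Bessel functions is the one used for Maass forms, whose version with random coefficients was studied by Hejhal and Rackner~\cite{HR}. Projection on a random line is Matheron's turning bands method~\cite{Ma}, which Elliott and Majda~\cite{EM} combined with wavelets in Euclidean space. The separation argument in Lemma~\ref{lm:signs} follows Austrin and H{\aa}stad~\cite{AH}. We also use Calder\'on's reproducing formula and the coverings of Lang and Schlichenmaier~\cite{LS}. To our knowledge, the uniform bounds below are new.

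\subsection{Contributions of This Paper}

Our first result is the hyperbolic counterpart of random Fourier features. Every continuous isotropic positive-definite kernel on $\Hb^d$ with $k(x,x)=1$ has explicit $B_0$-bounded features, where $B_0$ is an absolute constant (Theorem~\ref{thm:hyp}). No smoothness or decay of the kernel is assumed.

Our second result converts landmark representations with an infinite measure $\mu_Y$, or an unbounded $f$, into bounded ones. It requires $f$ to be exponentially localized and H\"older continuous in $L^2$, and the space to satisfy two covering conditions (Theorem~\ref{thm:local}).

Our third result applies this to all symmetric spaces of noncompact type, with or without a Euclidean factor. Every tempered invariant kernel that is H\"older continuous has bounded features, with a bound that depends on the space and the kernel (Theorem~\ref{thm:sym}).

\subsection{Organization of This Paper}

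Section~\ref{sec:kernel} describes the kernels and explains why plane waves fail. Section~\ref{sec:hyp} constructs the hyperbolic features. Section~\ref{sec:theory} contains the three theorems and their consequence for spectral clustering. The longer proofs are in the appendix.

\section{Kernels}\label{sec:kernel}

\subsection{Invariant Kernels}

We list three families of kernels, all normalized by $k(x,x)=1$. Throughout, $C$ and $c$ are positive constants that may change from line to line.

\paragraph{\bf Example I}
A continuous shift-invariant positive-definite kernel on $\R^d$ has the features $\sqrt2\cos(\mb w\cdot x+\alpha)$, where $\mb w$ is drawn from the spectral measure and $\alpha$ is a uniform phase~\cite{RR}.

\paragraph{\bf Example II}
For $d\ge2$ let
\[
\Hb^d=\{x=(\mb p,z):\mb p\in\R^{d-1},\ z>0\},\qquad \rho=(d-1)/2,
\]
with the metric $(|d\mb p|^2+dz^2)/z^2$. A kernel is \emph{isotropic} if it depends only on $\dist(x,x')$. The spherical function $\varphi_\nu$ is the smooth isotropic kernel with $\varphi_\nu(x,x)=1$ and $\Delta_x\varphi_\nu=(\nu^2-\rho^2)\varphi_\nu$. It is entire in $\nu$, and $\varphi_\rho=1$. With $P(x,\mb b)=z/(z^2+|\mb p-\mb b|^2)$, one has~\cite[Ch.~IV]{He}
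\begin{equation}\label{eq:poisson}
\varphi_\nu(x,x')=c_d\int_{\R^{d-1}}P(x,\mb b)^{\rho+\nu}P(x',\mb b)^{\rho-\nu}\,d\mb b .
\end{equation}

\begin{theorem}[Krein~\cite{Kr}; see also~\cite{FH}]\label{thm:krein}
The continuous isotropic positive-definite kernels on $\Hb^d$ with $k(x,x)=1$ are exactly the mixtures $k=\int\varphi_\nu\,d\mu(\nu)$, where $\mu$ is a probability measure on $i[0,\infty)\cup(0,\rho]$.
\end{theorem}

\paragraph{\bf Example III}
Let $\sG/\sK$ be a symmetric space of noncompact type, where $\sG$ is connected and semisimple with finite center. Let $\sG=\sK\sA\sN$ be an Iwasawa decomposition, $\mathfrak a$ the Lie algebra of $\sA$, and $\phi_\lambda$, $\lambda\in\mathfrak a^*$, the spherical functions of the unitary principal series. We call a real kernel on $X=\R^q\times\sG/\sK$, $q\ge0$, \emph{tempered} if
\begin{equation}\label{eq:tempered}
k\big((t,x),(t',x')\big)=\int e^{i\xi\cdot(t-t')}\phi_\lambda(x,x')\,d\mu(\xi,\lambda)
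\end{equation}
for a probability measure $\mu$ on $\R^q\times\mathfrak a^*$. The heat and Mat\'ern kernels have this form~\cite{ASTB}. The positive-definite $m\times m$ matrices with the affine-invariant metric are the case $X=\R\times\mathrm{SL}_m(\R)/\mathrm{SO}(m)$.

Since these kernels are mixtures, we will use the following fact.

\begin{lemma}\label{lm:mix}
Let $k=\int k_\lambda\,d\mu(\lambda)$ pointwise, where $k_\lambda$ has $B_\lambda$-bounded features, $B_\lambda>0$ is measurable, and $B^2=\int B_\lambda^2\,d\mu<\infty$. Then $k$ has $B$-bounded features.
\end{lemma}

\subsection{Randomized Approximation}

Given~\eqref{eq:ker}, draw $y_1,\ldots,y_D$ independently from $\mu_Y$ and set
\begin{equation}\label{eq:psi}
\psi(x)=D^{-1/2}\,[f(x,y_1),\ldots,f(x,y_D)]^T .
\end{equation}
Then $\psi(x)^T\psi(x')$ is an unbiased estimate of $k(x,x')$.

Suppose that the measure $\mu$ in Theorem~\ref{thm:krein} lives on the imaginary axis $\nu=i\lambda$. Fix an origin $o$, and put $P_o(x,\mb b)=P(x,\mb b)/P(o,\mb b)$. The measure $d\varpi=c_dP(o,\mb b)^{2\rho}d\mb b$ has mass one, and~\eqref{eq:poisson} gives the \emph{plane-wave features}
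\[
\sqrt2\,\kappa(\mb b,\lambda)^{-1/2}P_o(x,\mb b)^\rho\cos\big(\lambda\log P_o(x,\mb b)+\alpha\big).
\]
Here $\alpha$ is a uniform phase and $(\mb b,\lambda)$ has any positive density $\kappa$ with respect to $\varpi\times\mu$. No choice of $\kappa$ works on a large ball.

\begin{lemma}\label{lm:plane}
For plane-wave features and every $R>0$ there is a point $x$ with $\dist(o,x)=R$ and
\[
\Pb\big[\|\psi(x)\|^2\ge 1/2\big]\le C_d\sqrt D\,(1+R)\,e^{-(d-1)R/2}.
\]
\end{lemma}

Since $k(x,x)=1$, exponentially many such features are needed even for the diagonal of the kernel matrix.

\section{Hyperbolic Random Features}\label{sec:hyp}

In this section, and in the proofs of Lemmas~\ref{lm:low} and~\ref{lm:high}, the constants $C$ are absolute.

\subsection{Reduction to Two Variables}

For $\nu\in i[0,\infty)\cup(0,\rho)$ let $K_\nu$ be the modified Bessel function of the second kind, which is real on $(0,\infty)$. Define
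\[
W_\nu(t)=\frac{t^\rho K_\nu(t)}{N_\nu},\qquad N_\nu^2=\int_0^\infty t^{2\rho}K_\nu(t)^2\,\frac{dt}{t}.
\]
The next identity is classical, and we include its short proof in the appendix.

\begin{lemma}\label{lm:bessel}
If $\mb w$ is uniform on the unit sphere of $\R^{d-1}$, then
\begin{equation}\label{eq:bessel}
\varphi_\nu(x,x')=\E_{\mb w}\int_0^\infty W_\nu(rz)\,W_\nu(rz')\,e^{ir\mb w\cdot(\mb p-\mb p')}\,\frac{dr}{r}.
\end{equation}
\end{lemma}

Given $\mb w$, a point enters only through its height $z$ and the scalar $u=\mb w\cdot\mb p$.

\subsection{Choice of $\mu_Y$}

The measure $dr/r$ is infinite, and a single frequency $r$ serves only a limited range of heights. We therefore let one landmark consist of a whole geometric sequence of frequencies with independent phases. The sequence must be sparse enough that only a few terms matter at each point, and the terms must then be small enough.

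Call $\nu$ \emph{low} if $\nu\in[0,\rho)$ or if $\nu=i\lambda$ with $0<\lambda\le6\rho^{3/2}$. Call it \emph{high} if $\nu=i\lambda$ with $\lambda>6\rho^{3/2}$.

\begin{lemma}\label{lm:low}
If $\nu$ is low, there are $h>0$ and $s_0\in\R$, depending on $d$ and measurably on $\nu$, such that
\[
\sqrt h\,|W_\nu(e^s)|\le17\,e^{-|s-s_0|/h}\qquad\text{for all }s\in\R.
\]
\end{lemma}

For high $\nu$ the function $W_\nu$ has a tall narrow peak near $t=\lambda$, which calls for a further step. We cut the frequencies into bands and sample each band in the variable $u$. Fix a smooth real function $g$, supported in $[0,2]$, with $\sum_{j\in\Z}g(s-j)^2=1$. For $j\in\Z$ put
\begin{equation}\label{eq:packet}
\begin{gathered}
r_j=e^{j/\rho},\qquad h_j=\frac{\lambda}{r_j\sqrt\rho},\\
p_j(u,z)=\frac1{\sqrt{2\pi}}\int_0^\infty g(\rho\log r-j)\,W_\nu(rz)\,e^{iru}\,\frac{dr}{\sqrt r}.
\end{gathered}
\end{equation}

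\begin{lemma}\label{lm:high}
If $\nu=i\lambda$ is high, then for all $j$, $u$ and $z$,
\[
\sqrt{h_j}\,|p_j(u,z)|\le C\,e^{-|j+\rho\log(z/\lambda)|/2}\,\big(1+|u|/h_j\big)^{-2}.
\]
\end{lemma}

\subsection{The Algorithm}

The two cases combine as follows.

\begin{algorithm}[H]
\caption{One bounded random feature on $\Hb^d$}\label{alg}
\begin{algorithmic}
\REQUIRE The dimension $d$ and the measure $\mu$ of Theorem~\ref{thm:krein}.
\ENSURE A random function $f:\Hb^d\to\R$.
\STATE $\bullet$ Draw, independently, $\nu\sim\mu$, a uniform unit vector $\mb w\in\R^{d-1}$, a uniform $U\in[0,1]$, and numbers $\zeta_j,\zeta_{j,m}$ that are uniform on the unit circle.
\STATE $\bullet$ If $\nu=\rho$, return $f=1$. Otherwise, for $x=(\mb p,z)$, let $u=\mb w\cdot\mb p$.
\STATE $\bullet$ If $\nu$ is low, take $h$ from Lemma~\ref{lm:low}, put $\omega_j=e^{(j+U)h}$, and set
\[
F(x)=\sum_{j\in\Z}\zeta_j\sqrt h\;W_\nu(\omega_jz)\,e^{i\omega_ju}.
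\]
\STATE $\bullet$ If $\nu$ is high, set
\[
F(x)=\sum_{j,m\in\Z}\zeta_{j,m}\sqrt{h_j}\;p_j\big(u-(m+U)h_j,\,z\big).
\]
\RETURN $f=\sqrt2\,\re F$.
\end{algorithmic}
\end{algorithm}

By Lemmas~\ref{lm:low} and~\ref{lm:high}, the value $f(x)$ is determined to accuracy $\delta<1/2$ by $O(\log(1/\delta))$ terms in the low case and by $O(\delta^{-1}\log(1/\delta))$ terms in the high case. These counts do not depend on $x$, $d$ or $k$. Apart from the special functions in these terms, an evaluation costs one inner product in $\R^{d-1}$. The phases can be drawn when first needed and then stored.

\section{Theoretical Analysis}\label{sec:theory}

We first verify Algorithm~\ref{alg}. We then turn to spaces where no such explicit formula is available to us.

\subsection{Hyperbolic Space}

\begin{theorem}\label{thm:hyp}
There is an absolute constant $B_0$ with the following property. Let $d\ge2$, and let $k$ be a continuous isotropic positive-definite kernel on $\Hb^d$ with $k(x,x)=1$. Then the function $f$ of Algorithm~\ref{alg} is continuous and satisfies
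\[
\sup_{x\in\Hb^d}|f(x)|\le B_0,\qquad \E f(x)f(x')=k(x,x')\quad\text{for all }x,x'\in\Hb^d .
\]
\end{theorem}

\begin{proof}
By Theorem~\ref{thm:krein} we may condition on $\nu$, and the case $\nu=\rho$ is trivial. In the low case the $j$th term has modulus at most $17e^{-|j-a|}$, where $a=(s_0-\log z)/h-U$. In the high case the term $(j,m)$ has modulus at most $Ce^{-|j-a|/2}(1+|m-a_j|)^{-2}$, where $a=\rho\log(\lambda/z)$ and $a_j=u/h_j-U$. Both series therefore converge locally uniformly, and the sum of the moduli is bounded by an absolute constant.

Averaging over the phases gives $\E F(x)F(x')=0$ and leaves only the diagonal terms of $\E F(x)\overline{F(x')}$. In the low case, averaging these over $U$ gives the integral in~\eqref{eq:bessel}. In the high case it gives
\[
\sum_j\int_\R p_j(u-b,z)\,\overline{p_j(u'-b,z')}\,db .
\]
By Plancherel's theorem this equals
\[
\sum_j\int_0^\infty g(\rho\log r-j)^2\,W_\nu(rz)W_\nu(rz')\,e^{ir(u-u')}\,\frac{dr}r,
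\]
which is again the integral in~\eqref{eq:bessel}. Averaging over $\mb w$, we obtain $\E f(x)f(x')=\re\E F(x)\overline{F(x')}=\varphi_\nu(x,x')$.
\end{proof}

Rescaling the metric gives the same constant for every constant negative curvature.

\subsection{Localized Landmarks}

We now consider a metric space $X$ with two covering properties.

\begin{assumption}\label{as:geo}
There is $C_0\ge1$ such that:
\begin{enumerate}
\item[(i)] For $0<\epsilon\le1\le R$, an $\epsilon$-separated subset of a ball of radius $R$ has at most $(e^R/\epsilon)^{C_0}$ points.
\item[(ii)] For every $r\ge1$, $X$ has a partition into sets of diameter at most $C_0r$ such that each ball of radius $r$ meets at most $C_0$ of them.
\end{enumerate}
\end{assumption}

Condition (i) holds on complete manifolds with Ricci curvature bounded below, by volume comparison. Condition (ii) follows from finite Nagata dimension. Homogeneous Hadamard manifolds, including all $\sG/\sK$, have finite Nagata dimension~\cite{LS}.

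\begin{theorem}\label{thm:local}
Let $X$ satisfy Assumption~\ref{as:geo}. Let $\mu_Y$ be a measure on $Y$, possibly infinite, and let a measurable map $\iota:Y\to X$ assign a position to each landmark. Suppose that $f:X\times Y\to\mathbb C$ satisfies, for some $M,\eta>0$,
\begin{align}
\int_Ye^{\eta\dist(x,\iota(y))}|f(x,y)|^2\,d\mu_Y&\le M&&\text{for all }x,\label{eq:loc}\\
\int_Y|f(x,y)-f(x',y)|^2\,d\mu_Y&\le M\dist(x,x')^\eta&&\text{if }\dist(x,x')\le1.\label{eq:hol}
\end{align}
Then $k(x,x')=\re\int_Yf(x,y)\overline{f(x',y)}\,d\mu_Y$ has $C\sqrt M$-bounded features, where $C$ depends only on $C_0$ and $\eta$.
\end{theorem}

The idea is to expand $f(x,\cdot)$ in an orthonormal system and attach a sign to each basis vector. Independent signs give the right covariance, but the resulting function may be unbounded on $X$. The covariance needs only \emph{uncorrelated} signs, and this leaves room to exclude all large deviations.

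\begin{lemma}\label{lm:signs}
For any $w_1,\ldots,w_N\in\R^m$, $N\ge1$, there is a random $\sigma\in\{\pm1\}^m$ with $\E\sigma=0$ and $\E\sigma\sigma^T=\mb I$ that always satisfies
\[
|\langle\sigma,w_i\rangle|\le\sqrt{2\log(8Nm^2)}\,\|w_i\|\qquad(1\le i\le N).
\]
\end{lemma}

The proof of Theorem~\ref{thm:local} applies this lemma on larger and larger blocks of $X$. Each step flips whole blocks of the previous step, so it preserves the bounds already obtained.

\subsection{Symmetric Spaces}

The boundary of $\sG/\sK$ does not provide localized landmarks, since its points lie at infinite distance. A wavelet transform with one scale for each simple root moves them into the space.

\begin{lemma}\label{lm:sym}
For every $\epsilon>0$ there are $\eta,C>0$, depending on $\epsilon$ and $\sG/\sK$, with the following property. Each $\phi_\lambda$, $\lambda\in\mathfrak a^*$, has a representation
\[
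\phi_\lambda(x,x')=\int_Yf(x,y)\overline{f(x',y)}\,d\mu_Y
\]
that satisfies~\eqref{eq:loc} and~\eqref{eq:hol} with $M=C(1+|\lambda|)^\epsilon$.
\end{lemma}

\begin{theorem}\label{thm:sym}
Let $k$ be a tempered kernel~\eqref{eq:tempered} on $X=\R^q\times\sG/\sK$. If $\int|\lambda|^\epsilon d\mu<\infty$ for some $\epsilon>0$, then $k$ has $B$-bounded features with
\[
B^2=C(\sG/\sK,\epsilon)\int(1+|\lambda|)^\epsilon\,d\mu .
\]
Such an $\epsilon$ exists whenever $1-k(x,x')\le L\dist(x,x')^\gamma$ for some $L>0$ and $0<\gamma\le2$.
\end{theorem}

\begin{proof}
The space $\Sb^1\times\sG/\sK$ satisfies Assumption~\ref{as:geo}. On it consider $e^{i\alpha}f(x,y)$, with $f$ from Lemma~\ref{lm:sym} and with all landmarks placed at angle $0$. By Theorem~\ref{thm:local}, the kernel $\re\big(e^{i(\alpha-\alpha')}\phi_\lambda(x,x')\big)$ has $C(1+|\lambda|)^{\epsilon/2}$-bounded features. Substitute $\alpha=\xi\cdot t$ and apply Lemma~\ref{lm:mix}.

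For the last claim, let $b_s$ be the diffusion with generator $\Delta$ started at a point $o\in X$. The integrand in~\eqref{eq:tempered} is a bounded eigenfunction of $-\Delta$ with eigenvalue at least $|\lambda|^2$. Also $\E\dist(o,b_s)^2\le Cs$ for $s\le1$. Hence
\[
\int\big(1-e^{-s|\lambda|^2}\big)\,d\mu\le\E\big[1-k(o,b_s)\big]\le CLs^{\gamma/2}.
\]
Taking $s=T^{-2}$ gives $\mu(|\lambda|>T)\le CLT^{-\gamma}$ for $T\ge1$. Any $\epsilon<\gamma$ will therefore do.
\end{proof}

\subsection{Convergence of Eigenvectors}

We finally return to clustering. For points $x_1,\ldots,x_n$ let $W_{ij}=k(x_i,x_j)$ and $\hat W_{ij}=\psi(x_i)^T\psi(x_j)$. Let $\mb L=\mb D^{-1/2}\mb W\mb D^{-1/2}$, where $\mb D$ is diagonal with $D_{ii}=\sum_jW_{ij}$. Given $l\in(0,1]$, define $\hat{\mb L}$ in the same way from $\hat{\mb W}$ and $\hat D_{ii}=\max\{nl,\sum_j\hat W_{ij}\}$. As in~\cite{WL}, its leading eigenvectors are singular vectors of a $D\times n$ matrix.

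\begin{corollary}\label{cor:eig}
Let $k(x,x)=1$, and let $\psi$ be built from $B$-bounded features. For any $n$ points,
\[
\Pb\Big[\max_{i,j}|\hat W_{ij}-W_{ij}|\ge\epsilon\Big]\le2n^2\exp\big(-D\epsilon^2/(2B^4)\big).
\]
Suppose also that $D_{ii}\ge nl$ for all $i$, and that the $K$th and $(K+1)$st largest eigenvalues of $\mb L$ differ by $\delta>0$. Then the principal angles $\Theta$ between the top $K$ eigenspaces of $\mb L$ and $\hat{\mb L}$ satisfy
\[
\E\|\sin\Theta\|_F\le\frac{4B}{\delta\,l^2\sqrt D}.
\]
\end{corollary}

For the kernels of Theorem~\ref{thm:hyp} we have $B=B_0$. The number of landmarks for spectral clustering then depends on $\delta$, $l$ and the accuracy, and not otherwise on $n$, $d$, the kernel or the location of the data.

\section{Conclusion}

The bound that makes random Fourier features useful survives in constant negative curvature, for all continuous isotropic kernels and uniformly in the dimension. On other symmetric spaces of noncompact type, bounded features exist for tempered H\"older kernels.

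We have not optimized $B_0$ or run experiments. We do not have an efficient implementation of Theorem~\ref{thm:sym}, and we do not know whether its two hypotheses on the kernel can be removed. An analogue of Theorem~\ref{thm:hyp} on $\Sb^2$ would yield spherical harmonics of every degree whose supremum is at most a constant times their $L^2$ norm. To our knowledge their existence is open; see~\cite{Han}.

\appendix

\section{Proofs of Lemmas~\ref{lm:mix} and~\ref{lm:plane}}

The kernels with $1$-bounded features are the second moments of probability measures on the compact space $[-1,1]^X$. They form a convex set that is compact under pointwise convergence. By the Hahn--Banach theorem, this set contains every average of its elements. The kernel $k/B^2$ is the average of $k_\lambda/B_\lambda^2$ under the probability measure $B_\lambda^2\,d\mu/B^2$. This proves Lemma~\ref{lm:mix}.

For Lemma~\ref{lm:plane}, the average of $P_o(x,\mb b)^\rho$ over the sphere $\dist(o,x)=R$ is the value $\varphi_0(R)$ of $\varphi_0$ at distance $R$. Since $\int\sqrt\kappa\,d\varpi\,d\mu\le1$, some $x$ on this sphere has $\E|f(x,y)|\le\sqrt2\,\varphi_0(R)$. Now $\|\psi(x)\|\le D^{-1/2}\sum_i|f(x,y_i)|$. Markov's inequality bounds the probability in question by $2\sqrt D\,\varphi_0(R)$. Harish-Chandra's estimate $\varphi_0(R)\le C_d(1+R)e^{-\rho R}$ finishes the proof.

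\section{Proof of Lemma~\ref{lm:bessel}}

Let $\nu$ be imaginary. The function $\mb b\mapsto P(x,\mb b)^{\rho+\nu}$ is square integrable, and its Fourier transform is
\[
c(d,\nu)\,z^\rho|\xi|^\nu K_\nu(|\xi|z)\,e^{-i\xi\cdot\mb p}.
\]
Apply Plancherel's theorem to~\eqref{eq:poisson} and use polar coordinates, in which $d\xi$ is proportional to $r^{2\rho}\,d\mb w\,dr/r$. This gives~\eqref{eq:bessel} up to a constant factor. Setting $x=x'$ shows that the factor is one.

After multiplication by $N_\nu^2$, both sides of~\eqref{eq:bessel} are analytic in the strip $|\re\nu|<\rho$. Indeed, $K_\nu(t)$ decays exponentially at infinity and is $O(t^{-|\re\nu|}|\log t|)$ at zero. So the identity also holds for $0<\nu<\rho$.

\section{Proof of Lemma~\ref{lm:low}}

Put $w(s)=W_\nu(e^s)$, so that $\|w\|_2=1$. We first find a log-concave function $w_*\ge|w|$ with $\|w_*\|_2^2\le19$.

The function $V(s)=K_\nu(e^s)$ solves $V''=qV$ with $q=e^{2s}+\nu^2$. It is positive and decreasing for large $s$. The quantity $V'^2-qV^2$ has derivative $-q'V^2$ and vanishes at $+\infty$, so
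\begin{equation}\label{eq:energy}
V'(s)^2-q(s)V(s)^2=\int_s^\infty q'V^2>0 .
\end{equation}
Thus $\log V$ is concave on every interval where $V>0$. For real $\nu$ we have $V>0$ everywhere, and we take $w_*=w$.

Let $\nu=i\lambda$ with $\lambda>0$. Then $V$ has zeros, and hence a largest critical point $s_1$. It is positive and decreasing on $[s_1,\infty)$. By~\eqref{eq:energy}, $q(s_1)=-a^2$ for some $a>0$. On $(-\infty,s_1]$ we have $q<0$ and
\[
(V^2-V'^2/q)'=V'^2q'/q^2\ge0 .
\]
Therefore $|V|\le V(s_1)$ on this half-line. It follows that
\[
w_*(s)=e^{\rho s}\,V(\max\{s,s_1\})/N_\nu
\]
is log-concave and dominates $|w|$.

As long as $q\le0$ we have $q'=2(q+\lambda^2)\le2\lambda^2$. So $q\le-a^2/2$ on $[s_1,s_1+a^2/(4\lambda^2)]$. Since $V$ has no zero there, Sturm's comparison theorem gives $a^2/(4\lambda^2)\le\sqrt2\,\pi/a$. Hence $a^3\le18\lambda^2\le648\rho^3$, and $a\le9\rho$.

On $[s_1,\infty)$ we have $V''\ge-a^2V(s_1)$, so $V\ge V(s_1)/2$ on $[s_1,s_1+1/a]$. This gives $1=\|w\|_2^2\ge w(s_1)^2/(4a)$. Consequently
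\[
\|w_*\|_2^2\le1+\frac{w(s_1)^2}{2\rho}\le1+\frac{2a}\rho\le19 .
\]

In both cases, let $s_0$ be the maximizer of $w_*$ and put $h=\|w_*\|_1/w_*(s_0)$. Integrating the inequality $w_*((s+s_0)/2)^2\ge w_*(s)w_*(s_0)$ yields
\[
h\,w_*(s_0)^2\le2\|w_*\|_2^2\le38 .
\]
If $w_*(s)=w_*(s_0)e^{-A}$ with $A>0$, then log-concavity between $s_0$ and $s$ gives
\[
h\ge|s-s_0|\,\frac{1-e^{-A}}A\ge\frac{|s-s_0|}{1+A}.
\]
Thus $\sqrt h\,w_*(s)\le\sqrt{38}\,e^{1-|s-s_0|/h}$, and $e\sqrt{38}<17$.

\section{Proof of Lemma~\ref{lm:high}}

Put $t=r_jz/\lambda$ and $\beta=\lambda/\rho^{3/2}>6$. The exponential factor in the lemma equals $\min\{t,1/t\}^{\rho/2}$.

\emph{Step 1: normalization.} By~\cite[6.576.4]{GR} and the duplication formula,
\[
N_{i\lambda}^2=\frac{\sqrt\pi}4\,\frac{\Gamma(\rho)}{\Gamma(\rho+1/2)}\,|\Gamma(\rho+i\lambda)|^2 .
\]
We have $|\Gamma(\frac12+i\lambda)|^2=\pi/\cosh\pi\lambda$ and $|\Gamma(1+i\lambda)|^2=\pi\lambda/\sinh\pi\lambda$. Since $2\rho$ is a positive integer, the recursion for $\Gamma$ gives $|\Gamma(\rho+i\lambda)|^2\ge\pi\lambda^{2\rho-1}e^{-\pi\lambda}$. Also $\Gamma(\rho+1/2)\le\sqrt\rho\,\Gamma(\rho)$. Therefore
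\begin{equation}\label{eq:norm}
\tilde N:=2e^{\pi\lambda/2}\lambda^{-\rho}N_{i\lambda}\ge\lambda^{-1/2}\rho^{-1/4}.
\end{equation}

\emph{Step 2: a contour integral.} Start from $2K_{i\lambda}(s)=\int_\R e^{-s\cosh\sigma+i\lambda\sigma}d\sigma$, substitute $\tau=\sigma-i\pi/2$, and move the contour to $\im\tau=-\theta$, where $0<\theta\le\pi/2$. This gives
\[
2e^{\pi\lambda/2}K_{i\lambda}(s)=\int e^{i\lambda\tau-is\sinh\tau}\,d\tau
=\frac s\lambda\int\cosh\tau\;e^{i\lambda\tau-is\sinh\tau}\,d\tau .
\]
The second equality holds because the derivative of the first integrand integrates to zero. Insert this into~\eqref{eq:packet} and substitute $r=r_j(1+\xi/\rho)$. With $\zeta=u-z\sinh\tau$, we get
\begin{equation}\label{eq:contour}
p_j(u,z)=\frac{r_j^{1/2}\,t^{\rho+1}}{\sqrt{2\pi}\,\tilde N\rho}\int_{\im\tau=-\theta}\cosh\tau\;e^{i\lambda\tau+ir_j\zeta}\,G(r_j\zeta/\rho)\,d\tau,
\end{equation}
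where
\[
G(\omega)=\int_0^\infty g\big(\rho\log(1+\xi/\rho)\big)\,(1+\xi/\rho)^{\rho+1/2}\,e^{i\xi\omega}\,d\xi .
\]
The amplitude in $G$ is smooth and supported in $[0,27]$. It and its first two derivatives are bounded uniformly in $\rho\ge1/2$. Two integrations by parts give
\begin{equation}\label{eq:G}
|G(\omega)|\le C(1+|\re\omega|)^{-2}\qquad\text{if }\im\omega\ge0 .
\end{equation}

\emph{Step 3: choice of the contour.} Let $\kappa=\rho/2$ if $t\le1$, and $\kappa=2\rho$ if $t>1$. Define $\theta$ by $\sin\theta=\kappa/\lambda<1/2$. Then
\[
\lambda\theta-\kappa\le\lambda\sin^3\theta=\kappa^3/\lambda^2<1 .
\]
For $\tau=\sigma-i\theta$ we have $|\cosh\tau|\le\cosh\sigma$ and $\im\zeta=z\cosh\sigma\sin\theta>0$. Moreover,
\[
\big|e^{i\lambda\tau+ir_j\zeta}\big|=e^{\lambda\theta-\kappa t\cosh\sigma}\le e\cdot e^{\kappa(1-t\cosh\sigma)} .
\]
Change variables to $v=\sqrt\rho\,t\sinh\sigma$. Then $dv=\sqrt\rho\,t\cosh\sigma\,d\sigma$,
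\[
t\cosh\sigma=\sqrt{t^2+v^2/\rho},\qquad \re(r_j\zeta/\rho)=\beta\,(u/h_j-v\cos\theta).
\]
By~\eqref{eq:norm}, $(h_jr_j)^{1/2}\tilde N^{-1}\rho^{-3/2}\le\beta$. Hence~\eqref{eq:contour} and~\eqref{eq:G} imply
\begin{equation}\label{eq:conv}
\sqrt{h_j}\,|p_j(u,z)|\le C\int_\R t^\rho\,e^{\kappa\left(1-\sqrt{t^2+v^2/\rho}\right)}\,\frac{\beta\,dv}{(1+\beta|u/h_j-v\cos\theta|)^2}.
\end{equation}

\emph{Step 4: decay.} Put $A=\sqrt{1+v^2/\rho}-1$. Since $\rho\ge1/2$,
\[
\rho A=\frac{v^2}{1+\sqrt{1+v^2/\rho}}\ge\frac{v^2}{2+2|v|}\ge\frac{|v|-1}2 .
\]
If $t\le1$, then $\sqrt{t^2+v^2/\rho}-1\ge t-1+A\ge\log t+A$. If $t>1$, the same quantity is at least $\max\{\log t,A\}\ge\frac34\log t+\frac14A$. In both cases
\[
t^\rho\,e^{\kappa\left(1-\sqrt{t^2+v^2/\rho}\right)}\le\min\{t,1/t\}^{\rho/2}e^{-\rho A/2}\le C\min\{t,1/t\}^{\rho/2}e^{-|v|/4}.
\]
It remains to note that, for $a\in\R$,
\[
\int_\R\frac{\beta\,e^{-|v|/4}\,dv}{(1+\beta|a-v\cos\theta|)^2}\le\frac C{(1+|a|)^2}.
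\]
The integral is always at most $2/\cos\theta\le3$. For $|a|\ge1$, the range $|v|\le|a|/2$ contributes at most $C/(\beta a^2)$, and the rest contributes at most $3e^{-|a|/8}$. Taking $a=u/h_j$ in~\eqref{eq:conv} proves the lemma.

\section{Proof of Lemma~\ref{lm:signs}}

Let $S\subset\{\pm1\}^m$ be the set where all $N$ inequalities hold. By Hoeffding's inequality, its complement has uniform probability at most $1/(4m^2)$.

Suppose that $0$ is not in the convex hull of the vectors $(\sigma_a\sigma_b)_{a<b}$, $\sigma\in S$. Then some $Q(\sigma)=\sum_{a<b}c_{ab}\sigma_a\sigma_b$ with $\sum c_{ab}^2=1$ is positive on $S$. Under the uniform measure, $\E Q=0$, $\E Q^2=1$ and $|Q|\le m$. Thus
\[
1=\E Q^2\le m\,\E|Q|=2m\,\E\max\{-Q,0\}\le2m^2\,\Pb[\sigma\notin S]\le1/2,
\]
a contradiction. So $S$ carries a distribution with $\E\sigma\sigma^T=\mb I$. Since $S=-S$, multiplying by an independent uniform sign also gives $\E\sigma=0$.

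\section{Proof of Theorem~\ref{thm:local}}

By scaling we may take $M=1$. All constants depend only on $C_0$ and $\eta$. Regard $L^2(\mu_Y)$ as a real Hilbert space, and put $\Phi(x)=f(x,\cdot)$. Let $b=4C_0$ and $r_l=b^l$.

\emph{Step 1: decomposition by scales.} Let $J$ be a maximal $1$-separated subset of $X$. Partition $X$ into Borel cells $X_j$, $j\in J$, each within distance $1$ of its index. Let $\Phi_j(x)$ be the restriction of $\Phi(x)$ to $\iota^{-1}(X_j)$. For $l\ge1$ let $Z_l$ be a maximal $e^{-r_l}$-separated set, and choose $z_l(x)\in Z_l$ within distance $e^{-r_l}$ of $x$. Put $\Psi_0=0$ and
\[
\Psi_l(x)=\sum_{j:\,\dist(j,z_l(x))\le r_l}\Phi_j(z_l(x)),\qquad
\WW_l=\{\Psi_l(x)-\Psi_{l-1}(x):x\in X\}.
\]
By~\eqref{eq:loc} and~\eqref{eq:hol}, $\|\Phi(x)-\Psi_l(x)\|\le Ce^{-\eta r_l/2}$. So, with $c_1=\eta/(2b)$,
\begin{equation}\label{eq:small}
\|w\|\le Ce^{-c_1r_l}\qquad(w\in\WW_l).
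\end{equation}

Let $E_{j,l}$ be the span of all $\Phi_j(z)$ with $z\in Z_i$, $\dist(j,z)\le r_i$ and $i\le l$. These spaces increase with $l$, and $\dim E_{j,l}\le e^{Cr_l}$ by Assumption~\ref{as:geo}(i). For each $j$ choose nested orthonormal bases of them. We call the basis vectors \emph{atoms}. An atom has \emph{location} $j$, and its \emph{depth} is the first $l$ at which it appears. The atoms form a countable orthonormal system. The vector $\Psi_l(x)-\Psi_{l-1}(x)$ is supported on atoms of depth at most $l$ located within distance $r_l$ of $z_l(x)$.

\emph{Step 2: nested partitions.} Let $\QQ_0$ be the partition of $J$ into singletons. Given $\QQ_{l-1}$, choose a representative in each block. Take the partition from Assumption~\ref{as:geo}(ii) with $r=2r_l$, and form $\QQ_l$ by merging the blocks whose representatives lie in the same part. By induction, blocks of $\QQ_l$ have diameter at most
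\[
2C_0r_l+8C_0r_{l-1}\le4C_0r_l .
\]
If a ball of radius $r_l$ meets a block of $\QQ_{l-1}$, its representative lies in the concentric ball of radius $r_l+4C_0r_{l-1}=2r_l$. Hence the smaller ball meets at most $C_0$ blocks of $\QQ_l$.

Define a partition $\PP_l$ of the atoms as follows. Atoms of depth at most $l$ are grouped by the block of $\QQ_l$ that contains their location. All other atoms are singletons. These partitions are nested, and $\PP_0$ consists of singletons. For some $C_1$:
\begin{enumerate}
\item[(a)] each block of $\PP_l$ has at most $e^{C_1r_l}$ atoms;
\item[(b)] the support of each $w\in\WW_l$ meets at most $C_0$ blocks of $\PP_l$;
\item[(c)] each block of $\PP_i$, $i\le l$, meets the supports of at most $e^{C_1r_l}$ vectors in $\WW_l$.
\end{enumerate}
For (c) it suffices to take $i=l$. The vector $\Psi_l(x)-\Psi_{l-1}(x)$ is determined by $z_l(x)$ and, if $l\ge2$, $z_{l-1}(x)$. These points lie in a fixed ball of radius $Cr_l$ when the support meets a given block, so Assumption~\ref{as:geo}(i) applies.

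\emph{Step 3: the signs.} Fix an integer $p\ge1$ with $C_1b^{-p}\le c_1$. We construct random signs $\sigma^0,\sigma^1,\ldots$ on the atoms, starting from independent uniform signs $\sigma^0$. For a set $A$ of atoms write
\[
\sigma^i(w;A)=\sum_{e\in A}\sigma^i_e\langle w,e\rangle .
\]

Suppose that $\sigma^{i-1}$ is given. Let $A\in\PP_i$ be the union of $A_1,\ldots,A_m\in\PP_{i-1}$. Apply Lemma~\ref{lm:signs} to the zero vector and to the vectors
\[
\big(\sigma^{i-1}(w;A_1),\ldots,\sigma^{i-1}(w;A_m)\big),\qquad w\in\WW_l,\quad i\le l<i+p .
\]
By (c), at most $pe^{C_1r_{i+p}}$ of these are nonzero. The lemma gives one sign for each $A_a$, and we multiply $\sigma^{i-1}$ on $A_a$ by it. We do this for all $A\in\PP_i$, independently given $\sigma^{i-1}$, and call the result $\sigma^i$. Each choice depends on finitely many coordinates of $\sigma^{i-1}$, so it is measurable.

Distinct atoms $e,e'$ satisfy $\E\sigma^i_e\sigma^i_{e'}=0$ for every $i$. Indeed, if they share a block of $\PP_{i-1}$, step $i$ does not change their product. Otherwise it multiplies the product by a sign of conditional mean zero.

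\emph{Step 4: the bound.} Fix $w\in\WW_l$ and put $S_i^2=\sum_{A\in\PP_i}\sigma^i(w;A)^2$. Let $i_0=\max\{l-p,0\}$. If $i_0=0$, then $S_{i_0}=\|w\|$. Otherwise (a) and the Cauchy--Schwarz inequality give $S_{i_0}\le e^{C_1r_{l-p}/2}\|w\|$. In both cases
\[
S_{i_0}\le e^{c_1r_l/2}\|w\| .
\]
For $i_0<i\le l$ the vector $w$ was included in step $i$. By Lemma~\ref{lm:signs}, (a) and (c), we have $S_i\le C\sqrt{r_l}\,S_{i-1}$. Steps after $l$ change $\sigma^l(w;A)$, for $A\in\PP_l$, only by a sign. So (b) and~\eqref{eq:small} give, for all $i\ge l$,
\begin{equation}\label{eq:final}
\Big|\sum_e\sigma^i_e\langle w,e\rangle\Big|\le\sqrt{C_0}\,S_l\le C\,r_l^{p/2}e^{-c_1r_l/2}.
\end{equation}

\emph{Step 5: the limit.} The space of sign assignments is compact and metrizable. Let $\sigma$ be distributed according to a subsequential weak limit of the laws of $\sigma^i$. Its coordinates are orthonormal in $L^2$. Each inequality~\eqref{eq:final} involves finitely many coordinates, and there are countably many of them. Hence $\sigma$ satisfies them all, after removal of a null set. Define
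\[
\tilde f(x,\sigma)=\lim_{l\to\infty}\sum_e\sigma_e\langle\Psi_l(x),e\rangle .
\]
The right side of~\eqref{eq:final} is summable in $l$, so the limit is uniform and $|\tilde f|\le C$. Finally,
\[
\E\tilde f(x,\sigma)\tilde f(x',\sigma)=\lim_{l\to\infty}\langle\Psi_l(x),\Psi_l(x')\rangle=k(x,x').
\]

\section{Proof of Lemma~\ref{lm:sym}}

Constants here do not depend on $\lambda$. Write $g\in\sK e^{H(g)}\sN$, let $\bar\sN$ be the opposite nilpotent group, and let $\varrho$ be half the sum of the positive roots with multiplicities. Let $o$ be the base point and put $|g|=e^{\dist(o,go)}$. Then $|gg'|\le|g||g'|$ and $|g^{-1}|=|g|$. The Cartan decomposition gives $|g|^c\le\|\mathrm{Ad}\,g\|\le|g|^C$.

We use the following standard facts~\cite[Ch.~IV]{He}, \cite[Ch.~VII]{Kn}.
\begin{itemize}
\item The group $\bar\sN\sA$ acts simply transitively on $\sG/\sK$.
\item $|H(g'g)-H(g)|\le\dist(o,g'o)$.
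\item $\int_{\bar\sN}e^{-s\varrho(H(\bar n))}d\bar n<\infty$ for $s>1$. We normalize $d\bar n$ so that the integral is $1$ for $s=2$.
\item There is a unitary representation $\pi$ of $\sG$ on $L^2(\bar\sN)$ with the $\sK$-fixed unit vector $v(\bar n)=e^{-(\varrho+i\lambda)(H(\bar n))}$, such that $\phi_\lambda(go,g'o)=\langle\pi(g)v,\pi(g')v\rangle$ and
\begin{equation}\label{eq:action}
\pi(\bar n_0a)F(\bar n)=e^{(\varrho+i\lambda)(\log a)}F(a^{-1}\bar n_0^{-1}\bar na).
\end{equation}
In the equivalent model inside $L^2(\sK)$, the vector $\pi(g)v$ is the function $\kappa\mapsto e^{-(\varrho+i\lambda)(H(g^{-1}\kappa))}$.
\end{itemize}
Put $\Lambda=1+|\lambda|$.

\emph{Step 1: regularity of $v$.} Let $R_mF(\bar n)=F(\bar nm)$ for $m\in\bar\sN$. For $0<\delta<1$ define
\[
\|F\|_{(\delta)}=\big\||\bar n|^\delta F\big\|_2+\sup_{E\ne0}\frac{\|R_{\exp E}F-F\|_2}{\|E\|^\delta},
\]
where $E$ ranges over the Lie algebra of $\bar\sN$. We claim that for all small $\delta$,
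\begin{equation}\label{eq:reg}
\|v\|_{(\delta)}\le C\Lambda^\delta .
\end{equation}

Let $e_0$ be a unit vector in the top exterior power of the Lie algebra of $\sN$, viewed inside the exterior algebra of the Lie algebra of $\sG$. Then $e^{4\varrho(H(\bar n))}=\|\mathrm{Ad}(\bar n)e_0\|^2$ is a positive polynomial on $\bar\sN$. The stabilizer of $e_0$ in $\bar\sN$ is trivial, and unipotent orbits are closed~\cite[Theorem~3.1.4]{CG}. So this polynomial tends to infinity with $\bar n$. By the Tarski--Seidenberg theorem it grows at least like a positive power of $\|\log\bar n\|$~\cite[Appendix~A.2]{Ho}. Thus $e^{\varrho(H(\bar n))}\ge c|\bar n|^c$. With the third fact above, this gives $\||\bar n|^{\delta_0}v\|_2\le C$ for some $\delta_0>0$.

Since $\bar n\exp E=\exp(\mathrm{Ad}(\bar n)E)\,\bar n$, we have $|H(\bar n\exp E)-H(\bar n)|\le C|\bar n|^C\|E\|$. Hence
\[
|v(\bar n\exp E)-v(\bar n)|\le\big(|v(\bar n\exp E)|+|v(\bar n)|\big)\big(C\Lambda|\bar n|^C\|E\|\big)^\delta .
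\]
For $\|E\|\le1$ and small $\delta$, the right side has $L^2$ norm at most $C(\Lambda\|E\|)^\delta$. The case $\|E\|>1$ is trivial. This proves~\eqref{eq:reg}. We fix such a $\delta\le\epsilon/2$.

\emph{Step 2: the landmarks.} Let $\alpha_1,\ldots,\alpha_r$ be the simple roots, and let $E_i\ne0$ lie in the root space of $-\alpha_i$. For $h\in\R^r$ define $a_h\in\sA$ by $\alpha_i(\log a_h)=-h_i$. Fix a real $\chi\in C_c^\infty(\R)$ with $\int\chi=0$ and $\int_\R|\hat\chi(e^s)|^2ds=1$, where $\hat\chi(\xi)=\int\chi(t)e^{it\xi}dt$. Put
\[
T_{i,s}=\int_\R\chi(t)\,R_{\exp(te^sE_i)}\,dt,\qquad T_h=T_{r,h_r}\cdots T_{1,h_1}.
\]
Plancherel's theorem on each coset $\bar n\exp(\R E_i)$ gives $\int\|T_{i,s}F\|_2^2\,ds=\|F\|_2^2$. By iteration,
\begin{equation}\label{eq:iso}
\int_{\R^r}\|T_hF\|_2^2\,dh=\|F\|_2^2 .
\end{equation}

Let $Y=\bar\sN\times\R^r$, $d\mu_Y=d\bar n\,dh$ and $\iota(\bar n,h)=\bar na_ho$. For $x=go$ with $g=\bar n_0a_{h^0}$, define
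\[
f\big(x,(\bar n,h)\big)=\big(T_h\pi(g)v\big)(\bar n).
\]
By~\eqref{eq:iso} and polarization, this represents $\phi_\lambda$. The model in $L^2(\sK)$ shows that $\|\pi(g)v-\pi(g')v\|_2\le\min\{2,C\Lambda\dist(go,g'o)\}$. This gives~\eqref{eq:hol} with $M=C\Lambda^{2\delta}$ and any $\eta\le2\delta$.

By~\eqref{eq:action}, $T_h\pi(g)=\pi(g)T_{h-h^0}$. Hence the image of the measure $|f(x,\cdot)|^2\mu_Y$ under $\iota$ is the translate by $g$ of the corresponding measure for $o$. It remains to prove~\eqref{eq:loc} for $x=o$.

\emph{Step 3: one wavelet.} The relation $R_{\exp E}R_m=R_mR_{\exp(\mathrm{Ad}(m^{-1})E)}$ and the submultiplicativity of $|\cdot|$ give $\|R_mF\|_{(\delta)}\le|m|^C\|F\|_{(\delta)}$. Since $\mathrm{Ad}\exp(tE_i)$ is a nonconstant polynomial in $t$,
\[
c|t|^c\le|\exp(tE_i)|\le C(1+|t|)^C .
\]
It follows that
\begin{equation}\label{eq:grow}
\|T_{i,s}F\|_2\le C\|F\|_2,\qquad\|T_{i,s}F\|_{(\delta)}\le Ce^{C|s|}\|F\|_{(\delta)} .
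\end{equation}
We also claim that
\begin{equation}\label{eq:decay}
\|T_{i,s}F\|_2\le Ce^{-c|s|}\|F\|_{(\delta)} .
\end{equation}
For $s\le0$ this follows from $\int\chi=0$ and the second term of $\|F\|_{(\delta)}$. For $s>0$ and $L\ge1$, write $F=F_1+F_2$, where $F_1$ is the restriction of $F$ to $\{|\bar n|\le L\}$. Then $\|F_2\|_2\le L^{-\delta}\|F\|_{(\delta)}$. On each coset of $\exp(\R E_i)$, the support of $F_1$ lies in an interval of length at most $CL^C$. There $T_{i,s}$ is convolution with a function of $L^2$ norm $Ce^{-s/2}$. The inequalities of Young and Cauchy--Schwarz give $\|T_{i,s}F_1\|_2\le Ce^{-s/2}L^C\|F\|_2$. Taking $L$ to be a small power of $e^s$ proves~\eqref{eq:decay}.

\emph{Step 4: localization.} By~\eqref{eq:grow} and~\eqref{eq:decay}, for each $i$,
\[
\|T_hv\|_2\le C\exp\Big(C\sum_{i'<i}|h_{i'}|-c|h_i|\Big)\|v\|_{(\delta)} .
\]
Take the geometric mean of these $r$ bounds with weights proportional to $\vartheta^i$. For small $\vartheta$, every $|h_i|$ gets a negative coefficient. Thus
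\[
\|T_hv\|_2\le Ce^{-c|h|}\|v\|_{(\delta)} .
\]
By~\eqref{eq:grow} we also have $\||\bar n|^\delta T_hv\|_2\le Ce^{C|h|}\|v\|_{(\delta)}$. H\"older's inequality interpolates between the two bounds. For some $\delta',c'>0$ it gives
\[
\big\||\bar n|^{\delta'}T_hv\big\|_2\le Ce^{-c'|h|}\|v\|_{(\delta)} .
\]
Finally, $e^{\dist(o,\iota(\bar n,h))}\le|\bar n|\,e^{C|h|}$. For small $\eta$ we conclude from~\eqref{eq:reg} that
\[
\int_Ye^{\eta\dist(o,\iota(y))}|f(o,y)|^2\,d\mu_Y\le C\|v\|_{(\delta)}^2\le C\Lambda^{2\delta}\le C\Lambda^\epsilon .
\]

\section{Proof of Corollary~\ref{cor:eig}}

Each $\hat W_{ij}$ is an average of $D$ independent variables in $[-B^2,B^2]$. The first claim follows from Hoeffding's inequality and a union bound.

These variables have second moment at most $B^2$. Hence $e=\|\hat{\mb W}-\mb W\|_F/n$ satisfies $\E e\le B/\sqrt D$. Put $d_i=D_{ii}/n$ and $\hat d_i=\hat D_{ii}/n$, both at least $l$. Truncation at $l$ only moves an estimated degree closer to $d_i$, so $\frac1n\sum_i(\hat d_i-d_i)^2\le e^2$. Moreover, $|W_{ij}|\le1$ and
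\[
\big|(\hat d_i\hat d_j)^{-1/2}-(d_id_j)^{-1/2}\big|\le\frac{|\hat d_i-d_i|+|\hat d_j-d_j|}{2l^2}.
\]
It follows that $\|\hat{\mb L}-\mb L\|_F\le e/l+e/l^2\le2e/l^2$. The Davis--Kahan inequality in the form $\|\sin\Theta\|_F\le2\|\hat{\mb L}-\mb L\|_F/\delta$~\cite[Theorem~2]{YWS} completes the proof.

\end{document}
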